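# Minimax Regret of Contextual Combinatorial Bandits with Volatile Arms and Dixit–Stiglitz Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Xu and Lu introduced a contextual bandit in which up to $B$ volatile arms are selected in each of $T$ rounds. They tested their algorithm, CC-MAB, on the Dixit–Stiglitz reward, a sum of $\ell_p$ norms over groups of arms. For this reward, smoothness of the mean qualities does not in general permit sublinear $(1-1/e)$-regret. We assume instead that the qualities are independent, lie in $[0,1]$, and have distributions that are $\alpha$-Hölder in a $D$-dimensional context under the Wasserstein distance. We determine the minimax $\rho$-approximation regret up to logarithmic factors, for every horizon, budget, number of groups $G\le B$, ratio $\rho\in[1/2,1]$ and symmetric submodular norm. For the $\ell_p$ norm, $\rho=1$ and $T\ge B^{D/\alpha}$, it is

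$$\tilde\Theta\Big(T^{\frac{\alpha+D}{2\alpha+D}}\,B^{\frac{D}{2\alpha+D}}\,G^{\frac{\alpha}{2\alpha+D}}\,(B/G)^{(1/p-1/p^*)_+}\Big),\qquad p^*=\frac{2\alpha+D}{\alpha+D}.$$

Stronger diminishing returns therefore improve the rate only until $p$ reaches $p^*$. For $T\ge B^{2+2D/\alpha}$, learners that treat the cubes of one uniform partition as unrelated, as CC-MAB does, must lose a power of $B/G$ exactly when $1<p<2$. The lower bounds allow unlimited computation, and the algorithm attaining the minimax rate is not polynomial-time.

## 1 Introduction

In a combinatorial multi-armed bandit (MAB), a learner repeatedly selects a set of arms, observes their random qualities, and earns a reward that depends on all of them. Chen, Xu and Lu [2] studied a version motivated by crowdsourcing. The available arms change from round to round, each arm carries a context in $[0,1]^D$, and the reward is submodular. Assuming that the mean quality is $\alpha$-Hölder in the context, they gave a $(1-1/e)$-regret bound with leading order $BT^{(2\alpha+D)/(3\alpha+D)}\log T$ for their algorithm CC-MAB.

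In their experiment, the reviews of one business are worth the $\ell_p$ norm of their qualities, and $p$ sets the strength of the diminishing returns. This reward lies outside their analysis, which replaces the expected reward by the reward of the expected qualities. The two differ when $p>1$. Their bound also does not involve $p$, so it cannot tell whether diminishing returns make learning easier.

A second question appears in their conclusion. CC-MAB uses one static partition of the context space, and the authors propose replacing it with dynamic partitions. In ordinary Lipschitz bandits a uniform partition is already optimal in the worst case, up to logarithms, and adaptive partitions help on favorable instances [15]. It is natural to expect the same here.

We settle both questions with matching upper and lower bounds. Our contributions are as follows. (i) For independent qualities with Wasserstein–Hölder distributions, we find the minimax regret, up to logarithms, for every symmetric submodular norm and every approximation ratio in $[1/2,1]$. The rate depends on the norm only through its values on 0/1 vectors (Theorems 1 and 2). (ii) For the Dixit–Stiglitz reward and long horizons, the rate of the exact regret has a phase transition at $p^*=(2\alpha+D)/(\alpha+D)$ (Corollary 2). (iii) For long horizons, we also find the best exact regret of learners that treat the cubes of one uniform partition as unrelated. They are polynomially suboptimal in $B/G$ precisely for $1<p<2$ (Theorem 3 and Corollary 2).

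### 1.1 Difference from Existing Results

***Contextual bandits with volatile arms***: Nika, Elahi and Tekin [9] improved on [2] by adaptive discretization. For $\alpha=1$ they obtain $\tilde O(BT^{(\bar D+1)/(\bar D+2)+\epsilon})$, where $\bar D\le D$ depends on the instance. They later treated Gaussian process models [10]. Both papers assume that the means determine the expected reward. Qin and Zhang [12] give minimax rates for additive rewards with general function approximation. None of these results covers the expectation of an $\ell_p$ norm of general qualities. Our exponent of $T$ at $\rho=1$ is the classical one [13, 15]. The new part is the joint dependence on the reward, the budget and the ratio.

***Nonlinear rewards***: For finitely many arms, Chen et al. [3] handle distribution-dependent rewards by optimism in the stochastic order, an idea we use. Merlis and Mannor [6, 7] and Liu et al. [5] use variance-sensitive smoothness to sharpen the dependence on the budget, and [7] proves lower bounds for individual reward functions. Those three papers concern finitely many arms and mean-determined rewards. With contexts, the resolution of the partition interacts with the variance. This interaction determines $p^*$ and causes the separation in (iii).

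***Other ideas that we use***: Sekar, Vojnović and Yun [14] showed that selecting by means gives the tight offline ratio $B^{1/p-1}$ for the $\ell_p$ reward. Our preliminary Proposition 1 extends this fact to all online learners and any finite number of moments. Patschkowski and Rohde [11] showed that small densities are estimated faster, with smaller bandwidths. Trading a multiplicative loss for a smaller additive regret is also a known device [4].

Section 2 states the model, and Section 3 gives the algorithm and the bounds. Section 4 applies them to the Dixit–Stiglitz reward, and Section 5 concludes. The proofs are in Appendices A–D.

## 2 Preliminaries and Problem Formulation

In round $t=1,\dots,T$, a finite set $\mathcal M^t$ of arms arrives, divided into at most $G$ groups. Arm $m$ has a context $x_m^t\in[0,1]^D$. The arrivals are arbitrary and fixed in advance. The learner sees the current contexts and groups, selects $\mathcal S^t\subseteq\mathcal M^t$ with $|\mathcal S^t|\le B$, and observes the qualities $r_m^t\in[0,1]$ of the selected arms.

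Qualities are independent across arms and rounds. An arm with context $x$ has an unknown survival function $H_x(s)=\Pr(r>s)$, $s\in[0,1)$, and mean $\mu(x)=\int_0^1H_x(s)\,ds$. We take $1\le G\le B$. The bounds for $G=B$ also cover any larger number of groups, since a selected set meets at most $B$ of them.

Let $\|\cdot\|$ be a known norm on $\mathbb R^B$ that is invariant under permutations and sign changes, with $\|(1,0,\dots,0)\|=1$. The reward is

$$u(\boldsymbol r,\mathcal S)=\sum_{i=1}^G\big\|(r_m)_{m\in\mathcal S,\ m\text{ in group }i}\big\|,\tag{1}$$

where short vectors are padded with zeros. Let $\varphi(k)$ be the norm of a vector of $k$ ones. We assume that $\varphi$ is concave on $\{0,\dots,B\}$, which holds whenever (1) is submodular. Examples are the $\ell_p$ norms, the sum of the $k$ best qualities, and sums with nonincreasing rank discounts.

Extend $\varphi$ to a nondecreasing concave function on $[0,\infty)$ with $\varphi(y)=y$ on $[0,1]$, and put

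$$\Phi(y)=G\,\varphi(y/G).$$

By concavity, $y$ arms of quality one earn at most $\Phi(y)$.

Write $F^t(\boldsymbol H,\mathcal S)$ for the expected reward in round $t$ when the qualities are independent with survival functions $\boldsymbol H=(H_m)$. Let $\boldsymbol H^t$ be the true survival functions and let $\mathrm{OPT}^t=\max_{|\mathcal S|\le B}F^t(\boldsymbol H^t,\mathcal S)$. The $\rho$-regret is

$$R_\rho(T)=\sum_{t=1}^T\Big(\rho\,\mathrm{OPT}^t-\mathbb E\,F^t(\boldsymbol H^t,\mathcal S^t)\Big).$$

The regret of [2] has $\rho=1-1/e$. We call $R_1$ the exact regret. Fix known constants $L>0$ and $\alpha\in(0,1]$. The smoothness condition of [2] is the following.

**Assumption 1** (Hölder means). *For all $x,x'$, $|\mu(x)-\mu(x')|\le L\|x-x'\|_2^\alpha$.*

**Proposition 1.** *Under Assumption 1, sublinear worst-case $\rho$-regret is achievable if and only if $\rho\le\varphi(B)/B$. Above this ratio, the worst-case regret is linear even if, for any fixed $k$, the first $k$ moments of the quality do not depend on the context.*

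*Proof.* See Appendix D. □

For $p=2$ and $B=3$ the threshold is $1/\sqrt3<1-1/e$. Thus no algorithm can extend the guarantee of [2] to the Dixit–Stiglitz reward under Assumption 1 alone. We impose the same condition on the Wasserstein distance between the distributions.

**Assumption 2** (Hölder distributions). *For all $x,x'$, $\int_0^1|H_x(s)-H_{x'}(s)|\,ds\le L\|x-x'\|_2^\alpha$.*

The two assumptions coincide for Bernoulli qualities and for deterministic qualities. Let $R^*_\rho(T)$ be the infimum, over randomized learners, of the supremum of $R_\rho(T)$ over all arrivals and all distributions satisfying Assumption 2. We write

$$d=\frac D\alpha\ge1,\qquad\theta=\frac{d+1}{d+2},\qquad N=BT,\qquad\Lambda=1+\ln N.$$

Positive constants $c,C$ depend only on $L,\alpha,D$ and may change between occurrences. The notation $\tilde\Theta$ hides such constants and powers of $\Lambda$.

## 3 Multi-scale Contextual Combinatorial MAB

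When high qualities are rare, each one adds much to the reward, so the learner needs small cubes to keep the bias low. Rare events have small variance, which makes small cubes affordable. When high qualities are common, each matters less and the variance is larger, which favors large cubes. The right size depends on the quality level and on the other selected arms, so our algorithm keeps every size.

### 3.1 Algorithm Structure

For each level $l\ge0$ with $2^{lD}\le N$, partition $[0,1]^D$ into dyadic cubes of side $2^{-l}$. At the start of a round, let $n(Q)$ be the number of qualities observed in cube $Q$, and let $\hat H_Q$ be their empirical survival function. Call $Q$ *active* if $n(Q)\ge B$. For an active cube define the survival function

$$U_Q(s)=\min\Big\{1,\Big(\sqrt{\hat H_Q(s)}+\sqrt{\beta/n(Q)}\Big)^2\Big\}.$$

A survival function $H$ is *plausible* for an active cube $Q$ of level $l$ if

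$$\int_0^1\big(H(s)-U_Q(s)\big)_+\,ds\le\epsilon_l.\tag{2}$$

---
**Algorithm 1** Multi-scale optimism

1. **Input:** $T$, $B$, $\beta$, $(\epsilon_l)$.
2. **For** $t=1,\dots,T$:
   - Observe the arms, their contexts and their groups.
   - For each arm $m$, let $\mathcal C_m$ be the set of survival functions that are plausible for every active cube containing $x_m^t$.
   - Choose $\mathcal S^t$ of size at most $B$, and $\tilde H_m^t\in\mathcal C_m$, to maximize $F^t(\tilde{\boldsymbol H}^t,\mathcal S^t)$.
   - Play $\mathcal S^t$ and record each observed quality in every cube containing its context.
---

The maximum exists because each $\mathcal C_m$ contains $H\equiv0$ and is compact in $L^1$, and $F^t$ is continuous.

### 3.2 Parameter Design and Regret Analysis

Set $\beta=5\ln(2N)$ and $\epsilon_l=(LD^{\alpha/2}+1)2^{-l\alpha}$. To state the rate, let

$$\underline q=N^{-1/(d+1)},\qquad\bar q=\min\{1,\ \underline q\,(1-\rho)^{-1/\theta}\},\qquad g(q)=\Phi(Bq)\,(\underline q/q)^\theta,$$

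with $\bar q=1$ when $\rho=1$. Define

$$\mathcal E_\rho=\Phi\big(BT^{-1/d}\big)+\max_{\underline q\le q\le\bar q}g(q).\tag{3}$$

To interpret (3), consider Bernoulli qualities with mean near $q$. The best reward is about $\Phi(Bq)$, and $N$ samples determine the means to relative accuracy about $(\underline q/q)^\theta$. This error causes $\rho$-regret only if it exceeds $1-\rho$, which gives the cutoff $\bar q$. The first term arises because a whole round's budget may have to be spent before a region has been seen.

**Theorem 1** (Regret Upper Bound). *Under Assumption 2, Algorithm 1 satisfies $R_\rho(T)\le C\Lambda^3\,T\mathcal E_\rho$, simultaneously for all $\rho\in[1/2,1]$.*

*Proof.* See Appendix A. □

**Theorem 2** (Regret Lower Bound). *For every norm as in Section 2, all $T,B,G$ and all $\rho\in[1/2,1]$,*

$$R_\rho^*(T)\ge\frac{c\,T\mathcal E_\rho}{(1+\ln B)^4}.$$

*If $T\ge B^d$, then $R^*_\rho(T)\ge c\,T\mathcal E_\rho$, and $16B$ arms per round suffice. The hard instances have Bernoulli qualities.*

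*Proof.* See Appendix B. □

The constants do not depend on the norm. For each norm, therefore, Bernoulli qualities are the hardest case up to logarithms. For $\gamma\in(0,1)$ put

$$V_\gamma=\max_{0<y\le B}\Phi(y)/y^\gamma.$$

**Corollary 1.** *If $T\ge B^d$, then*

$$R_1^*(T)=\tilde\Theta\big(V_\theta\,B^{d/(d+2)}\,T^\theta\big),\qquad R^*_{1-1/e}(T)=\tilde\Theta\big((BT)^{d/(d+1)}\big).$$

*Proof.* Here $BT^{-1/d}\le B\underline q=(B^d/T)^{1/(d+1)}\le1$, so the first term of (3) is at most $g(\underline q)=B\underline q$. For $\rho=1$, the maximum in (3) equals $V_\theta(B\underline q)^\theta$, because $\Phi(y)/y^\theta$ increases on $(0,1]$. For $\rho=1-1/e$, we have $\bar q\le e^2\underline q$, so the maximum has order $B\underline q$. □

We now turn to static partitions. Call a learner *single-scale* if it fixes in advance a partition into $h^D$ equal cubes, and uses contexts only to tell which arms, past or present, share a cube. It may choose $h$ from $T,B,G,L,\alpha,D$ and the norm, and may process the observed qualities in any way. CC-MAB is single-scale. A learner that pools neighboring cubes is not.

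**Theorem 3** (Single-scale Learners). *Under Assumption 2 and for $T\ge B^{2d+2}$, the minimax exact regret among single-scale learners is*

$$\tilde\Theta\big(V_{1/2}^{\,2/(d+2)}\,B^{d/(d+2)}\,T^\theta\big).$$

*The upper bound is attained with one call per round to an offline maximizer of $F^t(\boldsymbol H,\cdot)$ for given $\boldsymbol H$. If that maximizer is only $\rho$-approximate, the same upper bound holds for the $\rho$-regret.*

*Proof.* See Appendix C. □

### 3.3 Complexity Analysis

Algorithm 1 stores each of at most $N$ observations in $O(\Lambda)$ cubes. Its optimization step ranges over sets and distributions together, and we do not claim an efficient implementation. Even with known distributions, maximizing the expected $\ell_\infty$ reward is NP-hard [3].

The learner of Theorem 3 is simpler. For the Dixit–Stiglitz reward, $F^t(\boldsymbol H,\cdot)$ is monotone, submodular and zero on the empty set. Greedy selection is therefore $(1-1/e)$-approximate [8], and it uses $O(B|\mathcal M^t|)$ evaluations of $F^t$ per round.

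## 4 The Dixit–Stiglitz Reward

### 4.1 Setting

In the crowdsourcing application of [2], a group is a business and the norm is $\ell_p$. We allow $1\le p\le\infty$ and take $\varphi(y)=\min\{y,y^{1/p}\}$. Then

$$\Phi(y)=\min\{y,\ G^{1-1/p}y^{1/p}\},\qquad V_\gamma=G^{1-\gamma}(B/G)^{(1/p-\gamma)_+}.$$

### 4.2 Results and Discussions

Substituting $V_\gamma$ in Corollary 1 and Theorem 3 gives the following rates.

**Corollary 2.** *Under Assumption 2 and for $T\ge B^d$, the minimax exact regret for the Dixit–Stiglitz reward is*

$$\tilde\Theta\Big(T^\theta\,(B^dG)^{1/(d+2)}\,(B/G)^{(1/p-\theta)_+}\Big).$$

*For $T\ge B^{2d+2}$, the minimax exact regret among single-scale learners is*

$$\tilde\Theta\Big(T^\theta\,(B^dG)^{1/(d+2)}\,(B/G)^{(2/p-1)_+/(d+2)}\Big).$$

*The two exponents of $B/G$ agree if and only if $p=1$ or $p\ge2$.*

The first rate changes at $p^*=1/\theta$. Below $p^*$, the hardest instances have success probabilities of constant order. Above it, they have about one success per business, and all $\ell_p$ norms behave alike on such vectors. Since $p^*\le3/2$, the Euclidean norm already has the same rate as the maximum.

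For one business, $\alpha=1$ and $D=2$, both regrets have the form $\tilde\Theta(B^\kappa T^{3/4})$ with these values of $\kappa$.

| $p$ | $1$ | $8/7$ | $4/3=p^*$ | $8/5$ | $\ge2$ |
|---|---|---|---|---|---|
| All learners | $3/4$ | $5/8$ | $1/2$ | $1/2$ | $1/2$ |
| Single-scale learners | $3/4$ | $11/16$ | $5/8$ | $9/16$ | $1/2$ |

By Corollary 1, the $(1-1/e)$-regret for $T\ge B^d$ has the same rate for every $p$ and $G$. At these horizons the benchmark of [2] therefore hides the effect of diminishing returns.

## 5 Conclusion

For independent qualities with Wasserstein–Hölder distributions, the minimax regret of a symmetric submodular norm reward is given by (3), up to logarithms. At long horizons, the exact regret for the Dixit–Stiglitz reward has a critical exponent $p^*$, and a single uniform partition into unrelated cubes loses a power of $B/G$ for $1<p<2$. We leave open the exact logarithmic factors, the best rates in polynomial time, and the case of dependent qualities within a round.

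# Supplementary Material

## A Proof of Theorem 1

Let $\psi(y)=\varphi(y)/y$, with $\psi(0)=1$. This function is nonincreasing and equals one on $[0,1]$. Concavity also gives, for $\lambda\ge1$,

$$\Phi(\lambda y)\le\lambda\Phi(y),\qquad g(\lambda q)\le\lambda^{1-\theta}g(q).\tag{4}$$

We first bound the sensitivity of the reward and then the estimation error.

**Lemma 1.** *If $Y$ is a sum of independent Bernoulli variables and $\mathbb EY=k$, then $\mathbb E\varphi(Y)\ge\varphi(k)/2$.*

*Proof of Lemma 1.* Let $\kappa=\max\{1,k\}$. We have

$$\varphi(y)\ge\varphi(\kappa)\min\{1,y/\kappa\}\ge\varphi(\kappa)\Big(\frac y\kappa-\frac{y^2}{4\kappa^2}\Big).$$

Since $\mathbb EY^2\le k+k^2\le2k\kappa$, the expectation is at least $\varphi(\kappa)k/(2\kappa)=\varphi(k)/2$. □

**Lemma 2** (Sensitivity of a norm). *Let $\boldsymbol r$ and $\boldsymbol r'$ each have at most $B$ independent coordinates in $[0,1]$, with survival functions $H_m\le H'_m$. Put $k(s)=\sum_mH'_m(s)$. Then*

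$$0\le\mathbb E\|\boldsymbol r'\|-\mathbb E\|\boldsymbol r\|\le3\int_0^1\psi(k(s))\sum_m\big(H'_m(s)-H_m(s)\big)\,ds,\tag{5}$$

$$\int_0^1\varphi(k(s))\,ds\le2(1+\ln B)\,\mathbb E\|\boldsymbol r'\|.\tag{6}$$

*Proof of Lemma 2.* Couple $r_m\le r'_m$, independently over $m$. A sign-invariant norm is monotone, which gives the left inequality of (5).

Let $\boldsymbol v,\boldsymbol v'$ be the decreasing rearrangements, and let $Y(s),Y'(s)$ count their coordinates above $s$. Thus $v_i=\int_0^1\mathbf 1\{i\le Y(s)\}\,ds$, and likewise for $v'_i$. Choose $\boldsymbol w$ of dual norm at most one with $\langle\boldsymbol w,\boldsymbol v'\rangle=\|\boldsymbol v'\|$. By symmetry and the rearrangement inequality, we may assume $w_1\ge\dots\ge w_B\ge0$.

We have $w_1+\dots+w_n\le\varphi(n)$. Hence the average of any final segment of $w_1,\dots,w_n$ is at most $\psi(n)$, and

$$\|\boldsymbol v'\|-\|\boldsymbol v\|\le\langle\boldsymbol w,\boldsymbol v'-\boldsymbol v\rangle=\int_0^1\sum_{Y(s)<i\le Y'(s)}w_i\,ds\le\int_0^1(Y'-Y)\,\psi(Y')\,ds.$$

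Fix $s$, and let $Y'_{-m}$ be the count without coordinate $m$. By independence,

$$\mathbb E\big[(Y'-Y)\psi(Y')\big]=\sum_m(H'_m-H_m)\,\mathbb E\,\psi(1+Y'_{-m}).$$

Put $\kappa=\max\{1,k(s)\}$. Since $\psi$ is nonincreasing and $\varphi$ is nondecreasing, $\psi(y)\le\psi(\kappa)(1+\kappa/y)$. Also $\mathbb EY'_{-m}\ge\kappa-1$, so

$$\mathbb E\frac1{1+Y'_{-m}}=\int_0^1\mathbb Ez^{Y'_{-m}}\,dz\le\int_0^1e^{-(1-z)(\kappa-1)}\,dz\le\min\Big\{1,\frac1{\kappa-1}\Big\}\le\frac2\kappa.$$

Thus $\mathbb E\psi(1+Y'_{-m})\le3\psi(\kappa)=3\psi(k(s))$, which proves (5).

For (6), use $\varphi(i)v'_i\le\|\boldsymbol v'\|$ and $\varphi(i)-\varphi(i-1)\le\varphi(i)/i$ to obtain

$$\int_0^1\varphi(Y'(s))\,ds=\sum_{i=1}^B\big(\varphi(i)-\varphi(i-1)\big)v'_i\le(1+\ln B)\|\boldsymbol v'\|.$$

Take expectations and apply Lemma 1. □

**Lemma 3** (Confidence sets). *For any learner, with probability at least $1-N^{-2}$, the following hold in every round, for every active cube $Q$ of any level $l$ and every $x\in Q$.*

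*(a) $H_x$ is plausible for $Q$.*

*(b) If $\tilde H$ is plausible for $Q$ and $H'=\max\{\tilde H,H_x\}$, then for every measurable $A\subseteq[0,1)$,*

$$\int_A(H'-H_x)\le2\epsilon_l+4\Big(\frac\beta{n(Q)}\int_AH'\Big)^{1/2}.$$

*Proof of Lemma 3.* Fix $Q$ and $s$, and reveal the selected qualities one at a time. Let $Y$ count the observations in $Q$ that exceed $s$. Let $\Pi$ be the sum of $H_x(s)$ over the contexts of all observations in $Q$. For each real $\lambda$, the process $Z=\exp(\lambda Y-(e^\lambda-1)\Pi)$ is a nonnegative supermartingale starting at one.

Fix an integer $1\le y\le N$ and let $v=(\sqrt y\pm\sqrt\beta)^2$, using the minus sign only if $y>\beta$. Take $e^\lambda=\sqrt{y/v}$. If $Y=y$ and $v$ lies between $y$ and $\Pi$, then

$$\ln Z\ge\lambda y-(e^\lambda-1)v\ge(1-e^{-\lambda})y-(e^\lambda-1)v=(\sqrt y-\sqrt v)^2=\beta.$$

By the maximal inequality, this ever happens with probability at most $e^{-\beta}$. For $y=0$ and $v=\beta$, use the supermartingale $\mathbf 1\{Y=0\}e^\Pi$.

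Call $s$ *bad* if $|\sqrt Y-\sqrt\Pi|>\sqrt\beta$ at some time in some cube. There are at most $2N$ cubes and at most $4N$ choices of $y$ and sign. So each $s$ is bad with probability at most $8N^2e^{-\beta}\le N^{-3}$. By Fubini's theorem and Markov's inequality, with probability at least $1-N^{-2}$ the bad set has measure at most $1/N$. We work on this event, noting that $1/N\le2^{-l\alpha}$ at every level.

Let $\bar H=\Pi/n(Q)$. Assumption 2 gives $\int|\bar H-H_x|\le LD^{\alpha/2}2^{-l\alpha}$. Outside the bad set,

$$\bar H\le U_Q,\qquad\sqrt{U_Q}\le\sqrt{\bar H}+2\sqrt{\beta/n(Q)}.$$

The first inequality proves (a). For (b), put $W=\min\{\tilde H,U_Q\}$, so that

$$\tilde H-H_x=(\tilde H-U_Q)_++(W-\bar H)+(\bar H-H_x).$$

Outside the bad set,

$$W-\bar H\le2\sqrt W\big(\sqrt W-\sqrt{\bar H}\big)\le4\sqrt{\beta H'/n(Q)}.$$

Take positive parts and integrate over $A$. The first term contributes at most $\epsilon_l$ by (2). The third term and the bad set together contribute at most $\epsilon_l$. Cauchy–Schwarz bounds the second term. □

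We use two counting facts about a fixed cube $Q$.

- **(F1)** At most $2B$ selections in $Q$ occur in rounds that start with $Q$ inactive.
- **(F2)** Over the other selections in $Q$, the sum of $1/n(Q)$ is at most $\log_2T$.

For (F2), a round that adds $b\le B\le n$ observations contributes $b/n\le\log_2((n+b)/n)$, and these terms telescope.

For the rest of this appendix, assume the event of Lemma 3. For each selected arm, write $H_m^t=H_{x_m^t}$ and $H_m'^{\,t}=\max\{\tilde H_m^t,H_m^t\}$.

**Lemma 4** (Total estimation error). *For any measurable sets $A_m^t\subseteq[0,1)$, which may depend on the whole run, put*

$$a=\frac1N\sum_t\sum_{m\in\mathcal S^t}\int_{A_m^t}(H_m'^{\,t}-H_m^t),\qquad q=\frac1N\sum_t\sum_{m\in\mathcal S^t}\int_{A_m^t}H_m'^{\,t}.$$

*If $q>0$, then*

$$a/q\le C\Lambda\Big(\min\{1,T^{-1/d}/q\}+\min\{1,(\underline q/q)^\theta\}\Big).$$

*Proof of Lemma 4.* Since $a\le q\le1$, it suffices to treat $q\ge\underline q$ and prove $a\le C\Lambda(T^{-1/d}+\varepsilon)$, where

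$$\varepsilon=(q/N)^{1/(d+2)}=q(\underline q/q)^\theta\in[\underline q,1].$$

Let $\ell$ be the largest integer with $2^{-\ell\alpha}\ge\varepsilon$. Then $2^{\ell D}\le\varepsilon^{-d}\le N$, so the algorithm maintains level $\ell$.

For each selection, let $l$ be the first level in $\{0,\dots,\ell\}$ whose cube is inactive, or $l=\ell+1$ if there is none. If $l\ge1$, apply Lemma 3(b) at level $l-1$. If $l=0$, bound the integral by one. In both cases the term without a square root is at most $C2^{-l\alpha}$.

By (F1), the number of selections with a given $l\le\ell$ is at most

$$2B\min\{T,2^{lD}\}\le2BT^{1-1/d}\,2^{l\alpha}.$$

For $l=\ell+1$ we have $2^{-l\alpha}<\varepsilon$. The terms without a square root therefore sum to at most $CN(\Lambda T^{-1/d}+\varepsilon)$.

There are at most $2\varepsilon^{-d}$ cubes of level at most $\ell$. By Cauchy–Schwarz and (F2), the square-root terms sum to at most

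$$4\sqrt{\beta\cdot Nq\cdot2\varepsilon^{-d}\log_2T}\le C\Lambda N\varepsilon.\qquad\square$$

*Proof of Theorem 1.* Put $F_t=F^t(\boldsymbol H^t,\mathcal S^t)$ and $F'_t=F^t(\boldsymbol H'^{\,t},\mathcal S^t)$. Lemma 3(a), the selection rule and monotonicity give $\mathrm{OPT}^t\le F'_t$. Hence

$$\rho\,\mathrm{OPT}^t-F_t\le(F'_t-F_t)-(1-\rho)F'_t.\tag{7}$$

For a triple $(t,m,s)$ with $m\in\mathcal S^t$, let $k$ be the sum of $H_{m'}'^{\,t}(s)$ over the selected arms $m'$ in the group of $m$. Assign the triple to class $0$ if $k\le1$, and to class $j\ge1$ if $2^{j-1}<k\le2^j$. There are at most $2\Lambda$ classes. In class $j$,

$$\psi(2^j)\le\psi(k)\le2\psi(2^j).$$

Let $a_j,q_j$ be the quantities of Lemma 4 when $A_m^t$ is the set of $s$ for which $(t,m,s)$ has class $j$. Discard classes with $q_j=0$. For each $(t,s)$, class $j$ contains at most $G$ groups, each with $k\le2^j$. Thus $Bq_j\le G2^j$, and

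$$v_j:=Bq_j\,\psi(2^j)\le Bq_j\,\psi(Bq_j/G)=\Phi(Bq_j).\tag{8}$$

Summing (5) and (6) over groups and rounds gives

$$\frac1T\sum_t(F'_t-F_t)\le6\sum_jv_j\frac{a_j}{q_j},\qquad\frac1T\sum_tF'_t\ge\frac1{2\Lambda}\sum_jv_j.\tag{9}$$

By (7), (9) and Lemma 4, the average regret is at most the sum over $j$ of

$$C\Lambda v_j\min\{1,T^{-1/d}/q_j\}+v_j\Big[C\Lambda\min\{1,(\underline q/q_j)^\theta\}-\frac{1-\rho}{2\Lambda}\Big].$$

The first summand is at most $C\Lambda\Phi(BT^{-1/d})$, by (4) and (8). For the second there are three cases.

- If $q_j\le\underline q$, it is at most $C\Lambda g(\underline q)$.
- If $\underline q<q_j\le\bar q$, it is at most $C\Lambda g(q_j)$.
- If $q_j>\bar q$, then $\bar q<1$ and $1-\rho=(\underline q/\bar q)^\theta$. The summand is positive only if $(q_j/\bar q)^\theta\le C\Lambda^2$. Since $(1-\theta)/\theta\le1/2$, (4) then gives $g(q_j)\le C\Lambda g(\bar q)$. The summand is at most $C\Lambda^2g(\bar q)$.

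Summing over classes bounds the average regret by $C\Lambda^3\mathcal E_\rho$.

The failure event of Lemma 3 adds at most $N\cdot N^{-2}\le1$ to the expected regret. This is absorbed because $T\mathcal E_\rho\ge T\Phi(1/T)=1$. □

## B Proof of Theorem 2

Define

$$f(q)=\max_{n_1+\dots+n_G=B}\ \sum_{i=1}^G\mathbb E\,\varphi\big(\mathrm{Bin}(n_i,q)\big).$$

Jensen's inequality gives $f(q)\le\Phi(Bq)$. For a lower bound, take every $n_i\ge\lfloor B/G\rfloor\ge B/(2G)$ and apply Lemma 1. Together these give

$$\Phi(Bq)/4\le f(q)\le\Phi(Bq).\tag{10}$$

We use a *block game* with parameters $J$, $\tau$ and $0\le q'<q\le1/2$. Time is cut into $\lceil T/\tau\rceil$ episodes of at most $\tau$ rounds. Every round offers $J$ blocks of $B$ arms. Each block is spread over the $G$ groups by the same allocation, one that attains $f(q)$.

Independently in each episode, one uniformly random block is *good*. Its qualities are Bernoulli$(q)$, and all others are Bernoulli$(q')$. Apart from the observed qualities, nothing the learner sees depends on which blocks are good. In every round $\mathrm{OPT}^t\ge f(q)$.

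**Lemma 5.** *Let $\rho\in[1/2,1]$. In each round of the block game, every learner has expected $\rho$-regret at least:*

*(a) $\Phi(Bq)/8-\Phi(Bq/J)$, if $q'=0$ and $\tau=1$;*

*(b) $Bq/8$, if $q'=0$, $Bq\le1$, $J=16$ and $\tau\le\lceil1/(16Bq)\rceil$;*

*(c) $f(q)\big(\eta/4-(1-\rho)\big)$, if $q'=(1-\eta)q$ with $0<\eta\le1/2$, $f(q')\le(1-\eta/2)f(q)$, $J=16$ and $\tau=\lceil1/(256Bq\eta^2)\rceil$.*

*Proof of Lemma 5.* (a) The selected set is independent of the good block, so its expected number of successes is at most $Bq/J$. By Jensen's inequality its expected reward is at most $\Phi(Bq/J)$. Now use (10).

For (b) and (c), let $\mathbb P_b$ be the law of the history, including the current selection, when block $b$ is good in the current episode. Let $\mathbb P_0$ be the law when that episode has no good block. At most $(\tau-1)B$ qualities from the episode have been observed.

(b) The total variation distance between $\mathbb P_b$ and $\mathbb P_0$ is at most $(\tau-1)Bq\le1/16$. Let $X_b$ count the selected arms of block $b$. Since $\sum_bX_b\le B$,

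$$\frac1{16}\sum_b\mathbb E_bX_b\le\frac1{16}\sum_b\Big(\mathbb E_0X_b+\frac B{16}\Big)\le\frac B8.$$

The expected reward is thus at most $Bq/8$. On the other hand, $\rho f(q)\ge\frac12(1-e^{-Bq})\ge Bq/4$.

(c) The relative entropy of Bernoulli$(q')$ with respect to Bernoulli$(q)$ is at most $(q-q')^2/(q(1-q))\le2q\eta^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le1/128$. By Pinsker's inequality the total variation distance is at most $1/16$.

For a fixed feasible set, let $\Psi$ be its expected reward as a function of the success probabilities. This function is multilinear and nondecreasing. Its mixed second derivatives are nonpositive because $\varphi$ is concave. It is therefore concave in nonnegative directions, as in [1].

Let $Z_b\ge0$ be the increase in $\Psi$ when block $b$ alone is raised from $q'$ to $q$. Using concavity twice, and $\Psi(\boldsymbol0)=0$,

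$$\sum_bZ_b\le(q-q')\sum_m\partial_m\Psi(q'\boldsymbol1)\le\frac{q-q'}{q'}\,\Psi(q'\boldsymbol1)\le2\eta f(q).$$

The averaging argument from (b) now bounds the expected reward by

$$f(q')+\frac{2\eta f(q)}8\le(1-\eta/4)f(q).\qquad\square$$

*Realizing the game.* Give each pair of an episode and a block its own fixed context. This takes $n=J\lceil T/\tau\rceil$ points, which can be placed on a grid with mutual distances at least $n^{-1/D}/2$. Let $\mathcal X^+$ be the set of good contexts, and use Bernoulli qualities with mean

$$\mu(x)=q'+\big(q-q'-L\operatorname{dist}(x,\mathcal X^+)^\alpha\big)_+.\tag{11}$$

Assumption 2 holds. Every other chosen context has mean $q'$ provided that

$$n\,(q-q')^d\le(L/2)^d.\tag{12}$$

Under (12), Lemma 5 bounds the regret averaged over valid instances, and hence bounds $R_\rho^*(T)/T$ from below.

*Proof of Theorem 2.* Fix $c_1\in(0,1/2]$ with $16(c_1^d+256c_1^{d+1})\le(L/2)^d$.

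**Step 1: the first term of (3).** For $i\ge0$ put $J_i=2^{2^i}$ and $y_i=c_1BT^{-1/d}/J_i$, so that $y_{i+1}=y_i/J_i$. The game with $J=J_i$, $\tau=1$, $q'=0$ and $q=y_i/B$ satisfies (12), since $d\ge1$. By Lemma 5(a), its regret per round is at least $\Phi(y_i)/8-\Phi(y_{i+1})$.

Take the first $i$ with $\Phi(y_{i+1})\le\Phi(y_i)/16$. This inequality holds once $J_i\ge16B$, because $\Phi$ is linear on $[0,1]$. Hence $2^i\le2\log_2(16B)$, and

$$\frac{R_\rho^*(T)}T\ge\frac{\Phi(y_i)}{16}\ge\frac{\Phi(y_0)}{16^{i+1}}\ge\frac{c\,\Phi(BT^{-1/d})}{(1+\ln B)^4}.$$

If $T<B^d$, then $\underline q\le T^{-1/d}$, so this bound also covers $g(\underline q)=\Phi(B\underline q)$.

**Step 2: the value $g(\underline q)$ when $T\ge B^d$.** Now $B\underline q\le1$. Use Lemma 5(b) with $q=c_1\underline q$ and $\tau=\lceil1/(16Bq)\rceil$. Then $n\le16(1+16Nq)$ and $Nq^{d+1}=c_1^{d+1}$, so (12) holds. We obtain

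$$R_\rho^*(T)/T\ge c_1g(\underline q)/8.$$

In this range $g(\underline q)\ge\Phi(BT^{-1/d})$, so Step 1 is not needed.

**Step 3: the maximum in (3).** Call this maximum $\Gamma$, and put $c_2=(c_1/8)^{1/\theta}\le1/2$. Let $q$ maximize $f(q)q^{-\theta}$ on $I=[c_2\underline q,\,c_2\bar q]$. By (10) and (4),

$$f(q)(\underline q/q)^\theta\ge c_2\Gamma/4.\tag{13}$$

If $q<\underline q$, the left side is at most $c_2^{-\theta}g(\underline q)$. Then $\Gamma\le Cg(\underline q)$, and Steps 1 and 2 finish the proof.

Otherwise put $\eta=c_1(\underline q/q)^\theta\le1/2$ and $q'=(1-\eta)q$. Then $q'\in I$, so the choice of $q$ gives

$$f(q')\le(1-\eta)^\theta f(q)\le(1-\eta/2)f(q).$$

Since $q\le c_2\bar q$, we also have $\eta\ge8(\underline q/\bar q)^\theta\ge8(1-\rho)$.

The game of Lemma 5(c) has $n\le16(1+256Nq\eta^2)$. Since $\eta q\le c_1$ and $Nq^{d+1}\eta^{d+2}=c_1^{d+2}$, condition (12) holds. By (13),

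$$R_\rho^*(T)/T\ge f(q)\eta/8\ge c_1c_2\Gamma/32.$$

The larger of the two terms of (3) is at least $\mathcal E_\rho/2$, so the three steps prove the theorem. □

## C Proof of Theorem 3

Write $V=V_{1/2}\in[1,\sqrt B]$, and put

$$\varepsilon=\Big(\frac{V^2}{B^2T}\Big)^{1/(d+2)},\qquad K=\varepsilon^{-d}\ge1.$$

The claimed rate is $TB\varepsilon$. Direct substitution, with $T\ge B^{2d+2}$, gives

$$V\sqrt{K/T}=B\varepsilon\le1,\qquad K/T\le\varepsilon\le1.\tag{14}$$

**Upper bound.** Use only the largest level $\ell$ with $2^{-\ell\alpha}\ge\varepsilon$. It has at most $K\le N$ cubes, and $\epsilon_\ell\le C\varepsilon$. Give an arm in cube $Q$ the survival function $\tilde H=U_Q$ if $Q$ is active, and $\tilde H\equiv1$ otherwise. Play a $\rho$-approximate maximizer of $F^t(\tilde{\boldsymbol H},\cdot)$. This learner is single-scale.

Use the notation and the event of Appendix A. Lemma 3(a) gives $\int(H_m^t-\tilde H_m^t)_+\le\epsilon_\ell$ for every available arm. By (5) and $\psi\le1$, every feasible set satisfies

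$$F^t(\boldsymbol H^t,\mathcal S)\le F^t(\tilde{\boldsymbol H}^t,\mathcal S)+3B\epsilon_\ell.$$

Hence $\rho\,\mathrm{OPT}^t\le F'_t+3B\epsilon_\ell$.

Lemma 3(b), (F1), (F2) and Cauchy–Schwarz give, for every class $j$,

$$a_j\le2\epsilon_\ell+2K/T+C\Lambda\sqrt{q_jK/N}.$$

Inequalities (8) and (9) do not depend on the selection rule. By (8), $v_j/q_j\le B$ and $v_j\le V\sqrt{Bq_j}$. With (14), this yields

$$v_ja_j/q_j\le CB\varepsilon+C\Lambda V\sqrt{K/T}\le C\Lambda B\varepsilon.$$

By (9), the regret is at most $C\Lambda^2TB\varepsilon$. The failure event adds at most $1\le T\varepsilon$.

**Lower bound.** Let the learner use $h^D$ cubes. In both cases below, $\mu$ is fixed and the arrivals are random. Averaging then gives a fixed arrival sequence with at least the same regret.

*Case 1: $h^D<192K$.* Then $h^{-\alpha}\ge\varepsilon/192$. Take two points at distance $1/(2h)$ in one cube, and put

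$$q=\min\{1,L\}\,\varepsilon/384\le L(2h)^{-\alpha}.$$

Formula (11) with $q'=0$ gives one point mean $q$ and the other mean zero. In each round, put one uniformly random block out of 16 at the first point and the rest at the second. All arms share a cube, so the learner faces the block game with $\tau=1$. Since $Bq\le1$, Lemma 5(b) gives regret at least $TBq/8\ge cTB\varepsilon$.

*Case 2: $h^D\ge192K$.* Let $q$ maximize $f(q)/\sqrt q$ on $(0,1/2]$. A maximizer exists because $f$ is continuous and $f(q)\le Bq$. If $y$ attains $V$, comparison with the point $y/(2B)$ and (10) give

$$f(q)/\sqrt{Bq}\ge V/8.$$

In particular $\sqrt{Bq}\ge1/8$. Put

$$\eta=\frac{\min\{1,L\}}{24}\sqrt{\frac K{Nq}}\le\frac{\min\{1,L\}}3,\qquad q'=(1-\eta)q.$$

The choice of $q$ gives $f(q')\le\sqrt{1-\eta}\,f(q)\le(1-\eta/2)f(q)$.

Let $\mu(x)$ equal $q'$ for $x_1\le1/3$, equal $q$ for $x_1\ge2/3$, and be linear in $x_1$ in between. Its slope is at most $L$, so Bernoulli qualities with this mean satisfy Assumption 2. Since $h\ge2$, each outer region contains at least $h^D/6\ge32K$ cube centers.

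The game of Lemma 5(c) has at most $16(1+256Nq\eta^2)\le32K$ pairs of an episode and a block. Give each pair the center of an unused cube, taken from the upper region if the block is good and from the lower region otherwise. Which arms share a cube does not depend on which blocks are good. Lemma 5(c) therefore applies, and the exact regret is at least

$$Tf(q)\eta/4\ge cTV\sqrt{K/T}=cTB\varepsilon.\qquad\square$$

## D Proof of Proposition 1

**Ratios $\rho\le\varphi(B)/B$.** Averaging a nonnegative vector over its $B$ cyclic shifts, and using the triangle inequality, gives

$$\frac{\varphi(B)}B\sum_{m\in\mathcal S}r_m\le u(\boldsymbol r,\mathcal S)\le\sum_{m\in\mathcal S}r_m.$$

The $\rho$-regret is therefore at most the exact regret for the additive reward. Replace each observed quality $r$ by an independent coin of bias $r$. These coins are Bernoulli$(\mu(x))$ and satisfy Assumption 2. Run Algorithm 1 on them with the $\ell_1$ norm. By Theorem 1, the regret is at most $C\Lambda^3BT^\theta$.

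**Ratios $\rho>\varphi(B)/B$.** We first construct two distributions on $[0,\infty)$. Let $\nu_0=\delta_1$ and $\nu_1=(1-\xi)\delta_0+\xi\delta_{1/\xi}$. Both have mean one. The expected norm of $B$ independent draws is $\varphi(B)$ under $\nu_0$. Under $\nu_1$ it is at least $(1-(1-\xi)^B)/\xi$, which tends to $B$ as $\xi\to0$.

Fix $k\ge1$ and $\xi$, and let $R\ge1/\xi$. There is a unique signed measure $w$ on $\{0,R,\dots,kR\}$ with the same moments of orders $0,\dots,k$ as $\nu_1-\nu_0$. Its weights solve the Vandermonde system

$$\sum_{j=0}^kw_j\,j^i=R^{-i}\int r^i\,d(\nu_1-\nu_0),\qquad i=0,\dots,k.$$

The right side vanishes for $i=0,1$. Hence the positive and negative parts $w_\pm$ have equal mass $\omega=O(R^{-2})$ as $R\to\infty$. The distributions

$$P_0=\frac{\nu_0+w_+}{1+\omega},\qquad P_1=\frac{\nu_1+w_-}{1+\omega}$$

have the same first $k$ moments. Each $P_i$ is within Wasserstein distance $\omega kR=O(1/R)$ of $\nu_i$.

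Let $E_i$ be the expected norm of $B$ independent draws from $P_i$, and let $\bar\mu$ be the common mean. The norm is 1-Lipschitz in each coordinate, and $\rho B>\varphi(B)$. So we can choose $\xi$ small, then $R$ large, then an integer $J$ large, such that

$$\sigma:=\rho E_1-E_0-B\bar\mu/J>0.$$

In each round, offer $J$ blocks of $B$ arms, all in one group. Give each block a fixed context that has not been used before. One uniformly random block has distribution $P_1$, independently across rounds, and all remaining contexts have distribution $P_0$.

The selected set is independent of the current good block. By the triangle inequality, its expected reward is at most $E_0+B\bar\mu/J$, whereas $\mathrm{OPT}^t\ge E_1$. Finally, divide all qualities by $kR$ so that they lie in $[0,1]$. The first $k$ moments are constant in the context, so Assumption 1 holds. For every learner, some choice of the good blocks gives $R_\rho(T)\ge\sigma T/(kR)$. □
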